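\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Complete Class Theorems for Max-Mean Estimation from Bounded Samples under Sublinear Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
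The max-mean method estimates an upper mean by the largest of several group averages. For bounded i.i.d.\ samples under a sublinear expectation, we prove that every convex, asymptotically unbiased estimator with vanishing overshoot is asymptotically dominated, uniformly in the data, by a max-mean estimator with the same properties. Without the condition on the overshoot, one linear term has to be added. Without convexity, the groups have to be replaced by predictable weights. For coherent statistics we give a finite sample version with a sharp exponent. For bounded stationary ergodic data, we find the largest value that asymptotically unbiased estimators with vanishing overshoot can reach, with and without convexity.

\medskip
\noindent{\bf Keywords:} sublinear expectation, max-mean estimator, complete class, Bernoulli process.
\end{abstract}

\section{Introduction}

A sublinear expectation $\hE$ describes data whose law is only known to lie in a set; see Peng \cite{Peng}. To use such a model, one has to estimate $\hE[\varphi(X)]$ from a sample. The basic result is due to Jin and Peng \cite{JP}: for a maximally distributed sample, $\max_iX_i$ is the largest unbiased estimator of the upper mean $\bmu=\hE[X_1]$. For a general distribution they proposed the \emph{max-mean estimator}
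\begin{equation}\label{mm}
\max_{B\in\cB}\ \frac1{|B|}\sum_{i\in B}\varphi(X_i),
\end{equation}
where $\cB$ consists of $k$ disjoint groups of observations. Fang, Peng, Shao and Song \cite[Proposition 2.1]{FPSS} bounded its excess over the target, and Peng, Yang and Yao \cite{PYY} used the method to predict value-at-risk.

Jin and Peng describe (\ref{mm}) as the asymptotically largest unbiased estimator. The word ``largest'' is essential: the sample mean is already unbiased, but it displays none of the uncertainty in the data. Their argument passes to the limit in the $k$ group means, so it compares (\ref{mm}) only with other functions of those means. It leaves open whether a different use of the sample can reveal more uncertainty.

We answer this question for bounded observations, which is the case of bounded test functions $\varphi$. No single estimator is asymptotically largest uniformly in the data (Proposition \ref{sharp}). The \emph{method}, however, is optimal once groups may overlap and differ in size. Say that an estimator $f_n$ has vanishing overshoot if $\hE[(f_n-\bmu)^+]\to0$. Our main result, Theorem \ref{main}, states that every convex, asymptotically unbiased estimator with vanishing overshoot satisfies
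\[
f_n(x)\le\max_{B\in\cB_n}\frac1{|B|}\sum_{i\in B}x_i+o(1)\qquad\text{uniformly in }x\in[0,1]^n,
\]
for deterministic families $\cB_n$ with $\sum_{B\in\cB_n}e^{-t|B|}\to0$ for every $t>0$. This condition makes the maximum on the right asymptotically unbiased. Without the assumption on the overshoot, the maximum has to be mixed with one weighted mean.

There is also a finite sample version. A coherent statistic with worst-case overshoot $\delta$ exceeds a suitable Bonferroni-corrected max-mean by at most $O(\delta^{2/3})$, whatever the sample size, and the exponent $2/3$ is sharp.

The proof starts from the theorem of Bednorz and Lata{\l}a \cite{BL} on Bernoulli processes. The closest earlier results also explain a supremum by a union bound: the convex hull theorem \cite[Corollary 1.2]{BL}, and the theorems on positive processes of Park and Pham \cite{PP} and of Bednorz, Martynek and Meller \cite{BMM}. The first produces signed vectors rather than averages. The others lose a constant factor in the level, which here would be a bias that does not vanish. Our new step, Lemma \ref{key}, turns a chaining into a mixture of plain averages with a small additive error. It borrows from analog-to-digital conversion the idea that redundant expansions tolerate wrong comparisons \cite{DDGV}.

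For estimators with vanishing overshoot that are not convex, we prove domination with predictable weights in place of groups. This part adapts the known duality between conditional mean constraints and betting, for which Clerico \cite{Cl1,Cl2} proved complete class theorems in the setting of sequential tests. The use of extreme frequencies to estimate upper probabilities goes back to Walley and Fine \cite{WF}, and selected subsequences are used in \cite{FRF}.

Section 2 collects the tools. Section 3 treats convex estimators. Section 4 treats estimators of a whole distribution, estimators that are not convex, and ergodic data.

\section{Preliminary}

\subsection{Sublinear expectations}

A \emph{sublinear expectation} on a linear space of functions containing the constants is a real functional that is monotone, constant preserving, subadditive and positively homogeneous. The letters $E$ and $P$ are reserved for classical expectation and probability.

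A statistic $f:\R^n\to\R$ is \emph{coherent} if it is a sublinear expectation on $\R^n$, viewed as the functions on $\{1,\dots,n\}$. Equivalently,
\begin{equation}\label{coh}
f(x)=\max_{w\in W}\ip wx
\end{equation}
for a nonempty compact set $W$ of probability vectors; see \cite{Peng} or \cite[Theorem 4.1]{ACJP}.

\subsection{Distributions and independence}

A \emph{bounded distribution} is a sublinear expectation $\F$ on $C(J)$, where $J$ is a compact interval. Its upper mean $\bmu$ is its value at the identity function. For an i.i.d.\ sample $X=(X_1,\dots,X_n)$ from $\F$ in Peng's sense and $F\in C(J^n)$, we have $\hE[F(X)]=F_0$, where
\begin{equation}\label{rec}
F_n=F,\qquad F_{i-1}(x_1,\dots,x_{i-1})=\F[F_i(x_1,\dots,x_{i-1},\cdot)].
\end{equation}
In particular, $\hE[\ip wX]=\bmu$ for every probability vector $w$. The upper probability
\[
\V(A)=\inf\{\hE[F(X)]:F\in C(J^n),\ F\ge\one_A\}
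\]
is subadditive.

We use three kinds of distributions. A linear $\F$ gives a classical i.i.d.\ sample. The maximal distribution $M_J$ is $\psi\mapsto\max_J\psi$, and it gives $\hE[F(X)]=\max_{J^n}F$. Finally, for $m\in[0,1]$,
\[
\F_m[\psi]=\max\Big\{\int\psi\,d\nu:\ \nu\text{ a probability on }[0,1],\ \int x\,d\nu\le m\Big\}
\]
is a distribution with upper mean $m$.

Let $Y=(Y_1,\dots,Y_n)$ be a classical random vector in $J^n$. Suppose that the conditional law $\nu$ of each $Y_i$ given its predecessors almost surely satisfies $\int\psi\,d\nu\le\F[\psi]$ for all $\psi$. Then backward induction in (\ref{rec}) gives
\begin{equation}\label{dom}
E[F(Y)]\le\hE[F(X)],\qquad F\in C(J^n).
\end{equation}

\subsection{Bernoulli processes}

Throughout, $\eps=(\eps_1,\dots,\eps_n)$ is a vector of classical independent symmetric signs. For bounded $T\subset\R^n$ put $b(T)=E\sup_{t\in T}\ip t\eps$. We write $\dist$ for Euclidean distance.

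\begin{theorem}[Bednorz--Lata{\l}a \cite{BL}, Talagrand \cite{Tal}]\label{BL}
There is a universal constant $L_0\ge1$ with the following property. For every bounded $T\subset\R^n$ containing $0$, there are nonempty sets $T_k\subset\R^n$, with $T_0=\{0\}$ and $|T_k|\le2^{2^k}$, such that each $t\in T$ can be written as $t=u+v$ with
\[
\|u\|_1\le L_0b(T),\qquad\sum_{k\ge0}2^{k/2}\dist(v,T_k)\le L_0b(T).
\]
\end{theorem}

This is \cite[Theorem 1.1]{BL} combined with the majorizing measure theorem, inequality (1) of that paper. They give $T\subset U+V$, where $\sup_{u\in U}\|u\|_1$ and $\gamma_2(V)$ are at most a constant times $b(T)$. To obtain the form above, write $0=u_0+v_0$ and pass to $U-u_0$ and $V-v_0$. Then choose a point in each cell of a nearly optimal admissible sequence of partitions, starting with the point $0$.

\section{Main result}

We consider the upper mean only; the lower mean is treated by changing signs. For a nonempty set $B\subset\{1,\dots,n\}$, write $\bar x_B=|B|^{-1}\sum_{i\in B}x_i$.

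\begin{definition}
An \textbf{estimator} is a sequence of functions $f_n\in C(\R^n)$. It is \textbf{asymptotically unbiased} if $\hE[f_n(X)]\to\bmu$ for every bounded distribution. It has \textbf{vanishing overshoot} if $\hE[(f_n(X)-\bmu)^+]\to0$ for every bounded distribution. It is \textbf{dominated} by $(g_n)$ if
\[
\limsup_{n\to\infty}\ \max_{x\in[0,1]^n}\big(f_n(x)-g_n(x)\big)\le0.
\]
\end{definition}

The interval $[0,1]$ is only a normalization. Jin and Peng show that an unbiased estimator for the maximal distribution never exceeds $\bmu$. Vanishing overshoot is the asymptotic form of this property, and it excludes estimators such as $f_n(x)=x_1$.

\begin{definition}
A \textbf{predictable mean of size} $K>0$ is a function
\[
R(x)=\frac{\sum_{i\le n}\gamma_ix_i}{\sum_{i\le n}\gamma_i},
\]
where $\gamma_i\in[0,1]$ is a continuous function of $(x_1,\dots,x_{i-1})$ and $\sum_i\gamma_i\ge K$ for all $x$. The group mean $\bar x_B$ is the case $\gamma=\one_B$, $K=|B|$.

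A \textbf{max-mean estimator} is a sequence $M_n=\max_jR_{n,j}$ of finite maxima of predictable means, of sizes $K_{n,j}$. It has \textbf{fixed groups} if every $R_{n,j}$ is a group mean. It is \textbf{regular} if $\sum_je^{-tK_{n,j}}\to0$ for every $t>0$.
\end{definition}

For example, $k$ groups of a common size $m\to\infty$ give a regular estimator if $\log k=o(m)$. We need three lemmas, of which the first two are standard.

\begin{lemma}\label{hoef}
For a distribution on $[0,1]$ and a predictable mean $R$ of size $K$,
\begin{equation}\label{tail}
\V(R\ge\bmu+t)\le e^{-2Kt^2},\qquad t\ge0.
\end{equation}
Every regular max-mean estimator is asymptotically unbiased and has vanishing overshoot.
\end{lemma}

\begin{proof}
For $\lambda\ge0$, convexity and Hoeffding's lemma give
\[
\F[e^{\lambda x}]\le1+(e^\lambda-1)\bmu\le e^{\lambda\bmu+\lambda^2/8}.
\]
By (\ref{rec}) and $\gamma_i^2\le\gamma_i$, the function $Z=\exp\sum_i\big(4t\gamma_i(x_i-\bmu)-2t^2\gamma_i\big)$ has $\hE[Z]\le1$. Also $Z\ge e^{2Kt^2}$ on $\{R\ge\bmu+t\}$. This proves (\ref{tail}).

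For the second claim, an affine change of variable reduces us to $J=[0,1]$. With one function $Z$ for each mean we obtain
\[
\hE[(M_n-\bmu)^+]\le t+\sum_je^{-2K_{n,j}t^2},
\]
so the overshoot vanishes. By the Hahn--Banach theorem there is a probability $\nu$ dominated by $\F$ with mean $\bmu$. Applying the same bound to $1-Y_i$, where the $Y_i$ are i.i.d.\ with law $\nu$, gives $E(\bmu-R_{n,1}(Y))^+\to0$. Hence $\liminf\hE[M_n]\ge\bmu$ by (\ref{dom}).
\end{proof}

For a coherent $f$, define the worst-case overshoot
\[
\delta(f)=\sup\hE[(f(X)-\bmu)^+],
\]
where the supremum is over all distributions on $[0,1]$.

\begin{lemma}\label{width}
If $f$ is coherent, then $\delta(f)\le E[f(\eps)^+]\le2\delta(f)$.
\end{lemma}

\begin{proof}
For fair coins $X_i=(1+\eps_i)/2$ we have $f(X)-\frac12=\frac12f(\eps)$, which gives the second inequality.

A convex nondecreasing $\psi$ on $[-1,1]$ lies below its chord, whose slope is nonnegative. Thus $\F[\psi(\cdot-\bmu)]\le E\psi(\eps_1)$. Now $(f(x)-\bmu)^+=f(x-\bmu\one)^+$, and $f^+$ is convex and nondecreasing. Replacing the variables $x_i-\bmu$ by $\eps_i$ in (\ref{rec}), from the last to the first, gives the first inequality.
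\end{proof}

The next lemma is the core of the paper.

\begin{lemma}\label{key}
There is a universal constant $L_1\ge1$ with the following property. Let $W\subset\R^n$ be a nonempty set of probability vectors, let $b=b(W\cup\{0\})$, and let $L_1b\le\eta\le1$. Then there are a family $\cB$ of nonempty sets and numbers $\kappa(B)\ge1$, with $\sum_{B\in\cB}e^{-\kappa(B)}\le1$, such that for every $w\in W$ some probability $(p_B)$ on $\cB$ satisfies
\begin{equation}\label{mix}
\Big\|w-\sum_Bp_B\frac{\one_B}{|B|}\Big\|_1\le\eta,\qquad
\sum_Bp_B\frac{\kappa(B)}{|B|}\le\frac{L_1b^2}{\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Take $L_1=1728L_0^2$, and let $T_k$ be given by Theorem \ref{BL} for $W\cup\{0\}$. Note that $b>0$. Put
\[
D=L_0b,\qquad c=\frac{8D}{\eta}\le1,\qquad h_j=\frac{cD}4\Big(\frac34\Big)^j\quad(j\ge0).
\]
Then $\sum_{l\ge j}h_l=4h_j$. Fix $w\in W$, write $w=u+v$ as in Theorem \ref{BL}, and set $d_k=\dist(v,T_k)$. We have
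\[
\|u\|_1\le D,\qquad\sum_k2^{k/2}d_k\le D,\qquad\|v\|_2=d_0\le D.
\]

\emph{Step 1: an approximation of $v$ for each step size.}
Let $k(j)$ be the least $k\ge0$ with $c\,d_k\le2^{k/2}h_j$, and let $z^j\in T_{k(j)}$ be a point nearest to $v$. We claim that
\begin{equation}\label{two}
\sum_j\frac{\|v-z^j\|_2^2}{h_j}\le\frac{4D}c,\qquad\sum_j2^{k(j)}h_j\le9cD.
\end{equation}
A sum of distinct terms of a geometric progression of ratio $3/4$ or $4/3$ is at most four times any upper bound for these terms. We apply this to the indices $j$ with a given value $k(j)=k$.

If $d_k>0$, these indices satisfy $1/h_j\le2^{k/2}/(cd_k)$. They therefore contribute at most $4\cdot2^{k/2}d_k/c$ to the first sum, and this is also true if $d_k=0$. If $k\ge1$, minimality gives $h_j<c\,2^{-(k-1)/2}d_{k-1}$, so they contribute at most $8c\,2^{(k-1)/2}d_{k-1}$ to the second sum. The indices with $k(j)=0$ contribute at most $\sum_jh_j=cD$ to the second sum. Summing over $k$ proves (\ref{two}).

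\emph{Step 2: a redundant expansion.}
Define vectors $y^j$ and sets $B_j$ by
\begin{equation}\label{alg}
y^0=0,\qquad B_j=\{i:z_i^j>y_i^j+2h_j\},\qquad y^{j+1}=y^j+h_j\one_{B_j},
\end{equation}
and let $y=\sum_jh_j\one_{B_j}$. Fix a coordinate $i$ and put $I_j=[y_i^j,y_i^j+4h_j]$. The interval $I_{j+1}$ is the right three quarters of $I_j$ if $i\in B_j$, and the left three quarters otherwise. So the $I_j$ decrease to $\{y_i\}$. Moreover,
\begin{equation}\label{step}
\dist(v_i,I_{j+1})\le\dist(v_i,I_j)+\big(|v_i-z_i^j|-h_j\big)^+.
\end{equation}
Indeed, if $i\in B_j$, the distance changes only when $v_i<y_i^j+h_j$. It then becomes $y_i^j+h_j-v_i\le z_i^j-v_i-h_j$. If $i\notin B_j$, it changes only when $v_i>y_i^j+3h_j$. It then becomes $v_i-y_i^j-3h_j\le v_i-z_i^j-h_j$.

We now use the inequality $(s-h)^+\le s^2/(4h)$. Since $w_i\ge0$, we have $v_i\ge-|u_i|$. As $I_0=[0,cD]$, this gives $\dist(v_i,I_0)\le|u_i|+v_i^2/(4cD)$. Summing (\ref{step}) over $j$ and $i$, and using (\ref{two}), we get
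\[
\|w-y\|_1\le2\|u\|_1+\frac{\|v\|_2^2}{4cD}+\sum_j\frac{\|v-z^j\|_2^2}{4h_j}
\le2D+\frac{D}{4c}+\frac Dc\le\frac{4D}c=\frac\eta2.
\]
Hence $\sigma=\|y\|_1$ satisfies $|\sigma-1|\le\eta/2\le1/2$, and $\|w-y/\sigma\|_1\le\eta$. This is the first inequality in (\ref{mix}), with
\[
p_B=\frac{|B|}{\sigma}\sum_{j:\,B_j=B}h_j.
\]

\emph{Step 3: counting the sets.}
Call a pair $(k,z)$ with $z\in T_k$ a letter, and give it the cost $3\cdot2^k$. The cost of a word is the sum of the costs of its letters. The sum of $e^{-\text{cost}}$ over all letters is at most $\sum_k(2e^{-3})^{2^k}\le1/9$. Over all nonempty finite words it is therefore at most $1/8$.

A word $(k_0,z^0),\dots,(k_j,z^j)$ determines a set $B_j$ through (\ref{alg}), and this rule does not involve $w$. Let $\cB$ consist of all nonempty sets obtained in this way, and let $\kappa(B)$ be the least cost of a word that produces $B$. Then $\kappa\ge1$ and $\sum_Be^{-\kappa(B)}\le1$. Finally, by (\ref{two}),
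\[
\sum_Bp_B\frac{\kappa(B)}{|B|}\le2\sum_jh_j\sum_{l\le j}3\cdot2^{k(l)}
=24\sum_l2^{k(l)}h_l\le216\,cD=\frac{L_1b^2}\eta.
\]
This is the second inequality in (\ref{mix}).
\end{proof}

We first deduce the finite sample result.

\begin{theorem}\label{finite}
There is a universal constant $L$ such that the following holds for every $n$ and every coherent $f$ on $\R^n$, with $\delta=\delta(f)$.

\noindent{\rm(a)} For each $K\ge1$ there is a nonempty family $\cB$ of groups of size at least $\min(K,n)$ such that
\[
\sum_{B\in\cB}e^{-|B|/K}\le1,\qquad f(x)\le\max_{B\in\cB}\bar x_B+L\delta\sqrt K\quad\text{on }[0,1]^n.
\]

\noindent{\rm(b)} For each $\alpha\in(0,1]$ there are a nonempty family $\cB$ and numbers $r_B\ge0$ such that $\sum_{B\in\cB}e^{-2|B|r_B^2}\le\alpha$ and
\[
f(x)\le\max_{B\in\cB}(\bar x_B-r_B)+L\sqrt{\log(e/\alpha)}\;\delta^{2/3}\quad\text{on }[0,1]^n.
\]
\end{theorem}

By (\ref{tail}), the maximum in (b) is a Bonferroni lower confidence bound: it exceeds $\bmu$ with upper probability at most $\alpha$.

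\medskip
\begin{proof}
Take $L=4L_1$ and $W$ as in (\ref{coh}). Then $b=b(W\cup\{0\})=E[f(\eps)^+]$, so $b\le\min(1,2\delta)$ by Lemma \ref{width}.

(a) Put $\eta=L_1b\sqrt K$. If $\eta\ge1$, the single group $\{1,\dots,n\}$ works. Otherwise apply Lemma \ref{key} and keep only the groups with $|B|\ge K\kappa(B)$. They satisfy the size and summability conditions. For each $w$, Markov's inequality and (\ref{mix}) show that the discarded groups have $p$-mass at most $KL_1b^2/\eta\le\eta<1$. So some group is kept, and $\ip wx\le\max_B\bar x_B+2\eta$, the maximum being over the kept groups.

(b) Put $\ell=\log(e/\alpha)$ and $\eta=L_1b^{2/3}\ge L_1b$. If $\eta\ge1$, a single group with $r_B=\sqrt\ell$ works. Otherwise apply Lemma \ref{key} and set $r_B^2=\ell\kappa(B)/(2|B|)$. Since $\kappa\ge1$, we have $e^{-2|B|r_B^2}\le\alpha e^{-\kappa(B)}$. By Jensen's inequality and (\ref{mix}), $\sum_Bp_Br_B\le\sqrt\ell\,b^{2/3}$. Therefore
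\[
\ip wx\le\sum_Bp_B\bar x_B+\eta\le\max_B(\bar x_B-r_B)+\sqrt\ell\,b^{2/3}+\eta,
\]
which gives the stated bound.
\end{proof}

We can now prove the complete class theorem. It assumes neither monotonicity nor any equivariance.

\begin{theorem}\label{main}
Let $(f_n)$ be an asymptotically unbiased estimator with each $f_n$ convex.

\noindent{\rm(a)} If $(f_n)$ has vanishing overshoot, it is dominated by a regular max-mean estimator with fixed groups.

\noindent{\rm(b)} In general, $(f_n)$ is dominated by an asymptotically unbiased estimator
\[
g_n(x)=a_n\ip{w^n}x+(1-a_n)M_n(x),
\]
where $a_n\in[0,1]$, $w^n$ is a probability vector, and $(M_n)$ is a regular max-mean estimator with fixed groups.
\end{theorem}

\begin{proof}
\emph{Reduction to coherent statistics.}
We test $f_n$ on maximal distributions, on point masses and on multiples of $\eps$. This gives $f_n(0)\to0$ and $\max_{[-1,1]^n}f_n\to1$. It also shows that if $\rho=\rho_n\to\infty$ slowly enough, then for large $n$
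\begin{equation}\label{test}
\max_{[-\rho,\rho]^n}f_n\le\rho+1,\qquad f_n(-\rho\one)\le-\rho+1,\qquad Ef_n(\rho\eps)\le1.
\end{equation}
In case (a) we may also require $E[f_n(\rho\eps)^+]\le1$. From now on $n$ is large.

Let $x\in[0,1]^n$, let $s$ be a subgradient of $f_n$ at $x$, and put $c=\ip sx-f_n(x)$. Then
\begin{equation}\label{sub}
f_n(y)\ge\ip sy-c,\qquad y\in\R^n.
\end{equation}
In particular $c\ge-f_n(0)$. By convexity, $f_n(x)\ge2f_n(0)-f_n(-x)\ge-4$, so $c\le\|s\|_1+4$.

Taking $y=\rho\operatorname{sign}(s)$ in (\ref{sub}) and using (\ref{test}) gives $(\rho-1)\|s\|_1\le\rho+5$. Hence $\|s\|_1\le1+7/\rho$ and $c\le6$. Taking $y=-\rho\one$ gives $\sum_is_i\ge1-7/\rho$. It follows that the probability vector $w=s^+/\|s^+\|_1$ satisfies $\|w-s\|_1\le14/\rho$.

Let $W_n$ be the closure of the set of all these $w$, and let $G_n(y)=\max_{w\in W_n}\ip wy$. Then
\[
f_n\le G_n+\frac{14}\rho+f_n(0)\ \text{ on }[0,1]^n,\qquad
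G_n(\eps)\le\frac{f_n(\rho\eps)+20}{\rho},
\]
where the second inequality comes from (\ref{sub}). So it is enough to dominate $(G_n)$. Put $\beta=21/\rho$, which tends to $0$.

\emph{Proof of (a).}
Here $E[G_n(\eps)^+]\le\beta$, so $\delta(G_n)\to0$ by Lemma \ref{width}. Apply Theorem \ref{finite}(a) with $K_n\le n$ such that $K_n\to\infty$ and $\delta(G_n)\sqrt{K_n}\to0$. The resulting estimator dominates $(G_n)$. It is regular, because $\sum_Be^{-t|B|}\le e^{1-tK_n}$ once $tK_n\ge1$.

\emph{Proof of (b).}
Now we only know that $EG_n(\eps)\le\beta$. Fix $w^0\in W_n$. Then $E\max_{w\in W_n}\ip{w-w^0}\eps\le\beta$, and this maximum is nonnegative. By Jensen's inequality, for all $w\in W_n$ and all $i$,
\[
|w_i-w_i^0|\le2E[\ip{w-w^0}\eps^+]\le2\beta.
\]
Let $I=\{i:w_i^0>\sqrt\beta\}$ and $a=\sum_{i\in I}w_i^0$. Since $|I|\le\beta^{-1/2}$,
\[
\|(w-w^0)\one_I\|_1\le2\sqrt\beta,\qquad\big|\,\|w\one_{I^c}\|_1-(1-a)\big|\le2\sqrt\beta.
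\]

If $1-a\le\beta^{1/8}$, then $\|w-w^0\|_1\le4\sqrt\beta+2\beta^{1/8}$ on $W_n$. For such $n$ take $a_n=1$ and $w^n=w^0$, and let $M_n$ be the sample mean.

For the other $n$, put $w'=w\one_{I^c}/\|w\one_{I^c}\|_1$ and $G_n'(y)=\max_{w\in W_n}\ip{w'}y$. Then
\[
G_n(x)\le\ip{w^0\one_I}x+(1-a)G_n'(x)+4\sqrt\beta\quad\text{on }[0,1]^n.
\]
Deleting coordinates does not increase $b(\cdot)$, by Jensen's inequality, and $\|w^0\one_{I^c}\|_2\le\beta^{1/4}$. Hence
\begin{align*}
(1-a)E[G_n'(\eps)^+]&\le2\sqrt\beta+E\max_{w\in W_n}\ip{(w-w^0)\one_{I^c}}\eps+E|\ip{w^0\one_{I^c}}\eps|\\
&\le2\sqrt\beta+\beta+\beta^{1/4}.
\end{align*}
So $\delta(G_n')\le4\beta^{1/8}\to0$, and we obtain $M_n$ from $G_n'$ as in (a). Take $a_n=a$, and choose $w^n$ with $a_nw^n=w^0\one_I$.

In both cases $g_n$ is bounded below by a weighted mean with fixed weights. Therefore
\[
\bmu\le\hE[g_n]\le a_n\bmu+(1-a_n)\hE[M_n],
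\]
and $(g_n)$ is asymptotically unbiased by Lemma \ref{hoef}.
\end{proof}

The next proposition shows that the class cannot be reduced to one estimator, and that the exponent in Theorem \ref{finite}(b) cannot be increased.

\begin{proposition}\label{sharp}
{\rm(a)} No asymptotically unbiased estimator dominates all regular max-mean estimators with fixed groups.

\noindent{\rm(b)} For each $\theta\in(0,1/16]$ there are $n$ and a coherent $f$ on $\R^n$ with $\delta(f)\le17\theta^{3/2}$ and the following property. Whenever $r_B\ge0$ and $\sum_{B\in\cB}e^{-2|B|r_B^2}\le1$, there is $x\in\{0,1\}^n$ with $f(x)>\max_{B\in\cB}(\bar x_B-r_B)+\theta$.
\end{proposition}

\begin{proof}
(a) Suppose that $(g_n)$ is such an estimator. It dominates the sample mean, so $g_n\ge-o(1)$ on $[0,1]^n$. Let $x^n$ minimize $g_n$ among the $0$--$1$ vectors with at least $n/4$ ones. The mean over the single group $\{i:x_i^n=1\}$ is regular and equals $1$ at $x^n$. So $g_n\ge1-o(1)$ at all these vectors. For fair coins this gives $\liminf Eg_n\ge1$, although $\bmu=1/2$.

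(b) Let $n$ be large and $N=\lceil e^{8\theta^2n}\rceil$. Choose sets $A_1,\dots,A_N$ at random, putting each index in each set independently with probability $2\theta$. For nonempty $B$, let $\pi(B)$ be the fraction of indices $j$ with $|B\cap A_j|\le\theta|B|$. Chernoff's bounds give
\[
E\pi(B)\le e^{-\theta|B|/4}\le e^{-4\theta^2|B|},\qquad
P\big(\max_j|A_j|>4\theta n\big)\le Ne^{-2\theta n/3}\to0.
\]
By Hoeffding's inequality, with probability at least $1-2^ne^{-2n}$ we have $\pi(B)\le E\pi(B)+\sqrt{n/N}$ for all $B$. So we can fix sets with $|A_j|\le4\theta n$ such that, for every nonempty $B$,
\[
\pi(B)\le e^{-2\theta^2|B|}\big(e^{-2\theta^2}+\sqrt n\,e^{-2\theta^2n}\big)<e^{-2\theta^2|B|}.
\]

Let $f(x)=\max_j\bar x_{A_j^c}$. Since $|A_j^c|\ge n/2$, Lemma \ref{width} and the maximal inequality for sub-Gaussian variables give
\[
\delta(f)\le\frac2nE\Big[\Big|\sum_{i\le n}\eps_i\Big|+\max_j\Big|\sum_{i\in A_j}\eps_i\Big|\Big]
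\le\frac2n\Big(\sqrt n+\sqrt{8\theta n\log(2N)}\Big).
\]
The right side tends to $16\theta^{3/2}$, so $\delta(f)\le17\theta^{3/2}$ for large $n$.

Suppose that the conclusion fails for some $\cB$ and $(r_B)$. At $x=\one_{A_j^c}$ we have $f(x)=1$. So for each $j$, some $B\in\cB$ satisfies $|B\cap A_j|/|B|+r_B\le\theta$. Hence
\[
1\le\sum_{B:\,r_B\le\theta}\pi(B)<\sum_{B:\,r_B\le\theta}e^{-2\theta^2|B|}\le\sum_{B\in\cB}e^{-2|B|r_B^2}\le1,
\]
a contradiction.
\end{proof}

\section{General estimator}

We first return to the estimation of a whole distribution. Consider a rule $T$ that assigns to each sample $x\in(\R^d)^n$, in every dimension $d$, a sublinear expectation $T_x$ on the Lipschitz functions on $\R^d$. Call it \emph{equivariant} if
\[
T_{(\psi(x_1),\dots,\psi(x_n))}[\varphi]=T_x[\varphi\circ\psi]
\]
for all Lipschitz $\psi:\R^d\to\R^{d'}$ and $\varphi:\R^{d'}\to\R$. The rule (\ref{mm}) is equivariant. For such rules, one family of groups serves all test functions.

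\begin{corollary}
Let $T^n$ be equivariant rules such that
\[
\hE\big[(T^n_X[\varphi]-\hE[\varphi(X_1)])^+\big]\to0
\]
for every i.i.d.\ sequence and every bounded Lipschitz $\varphi$. Then there are numbers $\eta_n\to0$ and families $\cB_n$, defining a regular max-mean estimator, such that
\[
T_x^n[\varphi]\le\max_{B\in\cB_n}\frac1{|B|}\sum_{i\in B}\varphi(x_i)+\eta_n(\sup\varphi-\inf\varphi)
\]
for all $d$, all $x\in(\R^d)^n$ and all bounded Lipschitz $\varphi$.
\end{corollary}

\begin{proof}
For $y\in\R^n$ put $f_n(y)=T_y^n[\mathrm{id}]$. Equivariance gives $T_x^n[\varphi]=f_n(\varphi(x_1),\dots,\varphi(x_n))$. In particular $f_n(y)=T^n_{(1,\dots,n)}[\varphi_y]$, where $\varphi_y$ interpolates the points $(i,y_i)$ linearly and is constant on each side of $[1,n]$. The map $y\mapsto\varphi_y$ is linear, monotone and constant preserving, so $f_n$ is coherent.

The hypothesis for fair coins gives $E[f_n(\eps)^+]\to0$. Now apply Lemma \ref{width} and Theorem \ref{finite}(a), as in the proof of Theorem \ref{main}(a), and rescale $\varphi$ to $[0,1]$.
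\end{proof}

Next we drop convexity. The argument uses the betting duality mentioned in the introduction.

\begin{theorem}\label{general}
Every estimator with vanishing overshoot is dominated by a regular max-mean estimator, whose weights are predictable but need not be fixed.
\end{theorem}

\begin{proof}
Fix $m\in(0,1)$, and let $\psi\in C([0,1])$ be strictly positive. The function $t\mapsto\F_t[\psi]$ is concave, nondecreasing and at least $\psi$. So there is $\lambda\ge0$ with $\psi(t)\le\F_m[\psi]+\lambda(t-m)$ on $[0,1]$. Taking $t=0$ shows that $\gamma=\lambda m/\F_m[\psi]$ lies in $[0,1]$. Thus
\begin{equation}\label{bet}
\log\psi(t)-\log\F_m[\psi]\le\gamma\,(t-m)/m,\qquad t\in[0,1].
\end{equation}

Let $(f_n)$ be the estimator. Run the recursion (\ref{rec}) with $\F_m$, starting from $F_n=(f_n-m)^++1/n$. All the $F_i$ are continuous and strictly positive, and $F_0\to0$ as $n\to\infty$. There are continuous $\gamma_i:[0,1]^{i-1}\to[0,1]$ such that
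\[
\log F_i-\log F_{i-1}\le\gamma_i\,(x_i-m)/m+1/n\quad\text{on }[0,1]^i.
\]
Indeed, the value given by (\ref{bet}) at one point $(x_1,\dots,x_{i-1})$ works in a neighbourhood of that point, by uniform continuity. The inequality is linear in $\gamma_i$, so these values can be joined by a partition of unity. We extend $\gamma_i$ to $\R^{i-1}$ by projecting onto the cube. Summing over $i$ gives
\[
\sum_i\gamma_i(x_i-m)\ge m\big(\log(F_n(x)/F_0)-1\big).
\]

Fix an integer $q\ge2$. For all large $n$, the right side is at least $q$ whenever $f_n(x)\ge m+1/q$. For $n\ge q$, the weights $\gamma_i'=(\gamma_i+q/n)/2$ define a predictable mean $R_m$ of size $q/2$. If $f_n(x)\ge m+1/q$, then $\sum_i\gamma_i'(x_i-m)\ge(q-qm)/2\ge0$, that is, $R_m(x)\ge m$.

Do this for $m=1/q,\dots,(q-1)/q$. Vanishing overshoot under $M_{[0,1]}$ gives $f_n<1+1/q$ on $[0,1]^n$ for large $n$. Since also $R_m\ge0$ there, we conclude that
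\[
f_n\le\max_mR_m+2/q\quad\text{on }[0,1]^n
\]
for all large $n$. Finally let $q=q_n\to\infty$ slowly. The estimator obtained is regular, since $qe^{-tq/2}\to0$.
\end{proof}

We now determine how much uncertainty can be read from one stationary record. Let $(Y_i)_{i\in\mathbb Z}$ be a classical stationary ergodic process with values in $[0,1]$, and write $f_n(Y)=f_n(Y_1,\dots,Y_n)$. Define
\[
\Lambda(\lambda)=\limsup_{k\to\infty}\frac1k\sup_{B\subset\mathbb Z,\,|B|=k}\log E\exp\Big(\lambda\sum_{i\in B}Y_i\Big),
\]
\[
m_c=\inf_{\lambda>0}\frac{\Lambda(\lambda)}\lambda,\qquad
m^*=\operatorname{ess\,sup}E[Y_0\mid Y_{-1},Y_{-2},\dots].
\]

\begin{theorem}\label{ergodic}
Let $\mathcal U$ be the class of asymptotically unbiased estimators with vanishing overshoot.

\noindent{\rm(a)} Every convex $(f_n)\in\mathcal U$ satisfies $P(f_n(Y)>m_c+t)\to0$ for all $t>0$. There is a regular max-mean estimator with disjoint fixed groups of equal size, depending on the law of $Y$, that converges to $m_c$ in probability.

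\noindent{\rm(b)} Every $(f_n)\in\mathcal U$ satisfies $P(f_n(Y)>m^*+t)\to0$ for all $t>0$. There is one regular max-mean estimator $(U_n)$, with predictable weights, such that $U_n(Y)\to m^*$ almost surely for every stationary ergodic $Y$ with values in $[0,1]$.
\end{theorem}

\begin{proof}
(a) Given $t>0$, choose $\lambda>0$ with $\Lambda(\lambda)<\lambda(m_c+t)$. For all sufficiently large groups, Markov's inequality gives $P(\bar Y_B>m_c+2t)\le e^{-\lambda t|B|}$. The smallest group of a regular estimator has size tending to infinity. So the union bound proves the first claim for regular estimators with fixed groups. Theorem \ref{main}(a) extends it to all convex members of $\mathcal U$.

The construction for the second claim is in the spirit of the Erd\H{o}s--R\'enyi law \cite{ER}. Fix an integer $q\ge1$. Since $\Lambda(1/q)\ge m_c/q$, there is a set $B$ of size $k\ge q^2$ with $Ee^{k\bar Y_B/q}\ge e^{k(m_c-1/q)/q}$. Let $A_s=\{\bar Y_{B+s}>m_c-2/q\}$. Then
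\[
Ee^{k\bar Y_B/q}\le e^{k(m_c-2/q)/q}+P(A_0)e^{k/q},
\]
and it follows that $P(A_0)\ge\frac12e^{-2k/q}$.

By ergodicity, the Ces\`aro means of $P(C\cap A_s)$ tend to $P(C)P(A_0)$ for every event $C$ determined by $Y$. Hence there are arbitrarily large $s$ with $P(C\cap A_s)\ge P(C)P(A_0)/2$. We use this repeatedly, taking for $C$ the event that none of the $A_s$ chosen so far occurs. After $N=\lceil4qe^{2k/q}\rceil$ steps we have $N$ disjoint translates of $B$ in the positive integers. The probability that all their means are at most $m_c-2/q$ is at most
\[
(1-P(A_0)/2)^N\le e^{-q}.
\]
As $q\to\infty$, we have $k\to\infty$ and $(\log N)/k\to0$. Let $q=q_n\to\infty$ so slowly that these translates lie in $\{1,\dots,n\}$. The resulting estimator is regular, and by the first claim it converges to $m_c$ in probability.

(b) We have $E[Y_i\mid Y_1,\dots,Y_{i-1}]\le m^*$ almost surely. So (\ref{dom}) holds with $\F_{m^*}$, and $E(f_n(Y)-m^*)^+\to0$ for every $(f_n)\in\mathcal U$.

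Choose continuous functions $\chi_j:[0,1]^{r_j}\to[0,1]$, $j\ge1$, that include a uniformly dense set of such functions in every dimension, and extend them by projecting onto the cube. Let $R_{n,j}$ be the predictable mean with weights
\[
\gamma_i=\tfrac12\big(\chi_j(x_{i-r_j},\dots,x_{i-1})+n^{-1/2}\big),
\]
where the first term is omitted if $i\le r_j$. It has size $\sqrt n/2$, so $U_n=\max_{j\le n}R_{n,j}$ is regular. By (\ref{dom}) and (\ref{tail}),
\[
P(U_n(Y)\ge m^*+t)\le ne^{-t^2\sqrt n}.
\]
The Borel--Cantelli lemma gives $\limsup U_n(Y)\le m^*$ almost surely.

Now let $m<m^*$. There is an event $C$ determined by $Y_{-1},Y_{-2},\dots$ with $E[\one_C(Y_0-m)]>0$. Its indicator can be approximated in $L^1$ by the variables $Z_j=\chi_j(Y_{-r_j},\dots,Y_{-1})$, so $E[Z_j(Y_0-m)]>0$ for some $j$. By the ergodic theorem,
\[
R_{n,j}(Y)\to E[Z_jY_0]/E[Z_j]>m\quad\text{almost surely}.
\]
Hence $\liminf U_n(Y)\ge m^*$ almost surely.
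\end{proof}

\begin{remark}
On a given bounded ergodic process, suitably placed disjoint groups of equal size, the form proposed in \cite{JP}, are thus asymptotically largest among the convex members of $\mathcal U$. The estimator $(U_n)$ is asymptotically largest in all of $\mathcal U$, on all such processes at once. Its limit $m^*$ is the least upper mean of an i.i.d.\ model that dominates $Y$ in the sense of {\rm(\ref{dom})}: the model $\F_{m^*}$ dominates $Y$, and any model that does so has $\bmu\ge m^*$, because $(U_n)$ has vanishing overshoot.
\end{remark}

\begin{remark}
Convexity cannot be omitted from Theorem \ref{main}. Let $\xi_i$ be independent fair $0$--$1$ variables and $Y_i=\xi_{i-1}\xi_i$. Then $m^*=1/2$. Splitting a group into its even and odd indices, and using the Cauchy--Schwarz inequality and Hoeffding's lemma, gives $\Lambda(\lambda)\le\lambda/4+\lambda^2/4$. Since also $m_c\ge EY_0$, we have $m_c=1/4$. So every $(g_n)$ of the form in Theorem \ref{main} has $\limsup Eg_n(Y)\le1/4$ and cannot dominate $(U_n)$.

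On the other hand, fixed groups detect persistent regimes, however rare. If $P(Y_1=\dots=Y_k=1)=e^{-o(k)}$, then $\Lambda(\lambda)=\lambda$ for $\lambda>0$, and $m_c=1$.
\end{remark}

\end{document}
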